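# The duality gap of sparsity-constrained optimal transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsity-constrained optimal transport, introduced for routing in mixture-of-experts models, allows at most $k$ nonzero entries in each column of a quadratically regularized transport plan. The problem is non-convex and is solved in practice through a dual relaxation, for which only weak duality was known. We determine the accuracy of this relaxation up to logarithms in $k$. For uniform measures on two sets of equal size, a deterministic polynomial-time rounding meets every marginal and sparsity constraint exactly and loses a factor $1+O(\log^2 k/k^2)$. This holds for any number of points, any nonnegative costs and any regularization strength. Conversely, the gap can be $1+\Omega(1/k^2)$, and improving on this order by any method is NP-hard. The upper bound extends to the rectangular plans used in expert routing.

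## 1 Introduction

A *plan* is a matrix $T\in\mathbb R_+^{m\times n}$ with prescribed row sums $a$ and column sums $b$. It is *$k$-sparse* if every column has at most $k$ nonzero entries. We consider two problems.

**Problem 1 (Sparse plan).** Given $C\in\mathbb R_+^{m\times n}$ and $\gamma>0$, find a plan attaining
$$P=\min_{T\ k\text{-sparse plan}} f(T),\qquad f(T)=\langle C,T\rangle+\gamma\|T\|^2 .$$

**Problem 2 (Duality gap).** Bound $P/D$, where
$$D=\min_{T\text{ plan}}\bar f(T),\qquad \bar f(T)=\langle C,T\rangle+\gamma\Phi(T),$$
and $\Phi$ is the sum of the squared $k$-support norms of the columns (Definition 1).

*For square plans with uniform marginals, we show that the worst gap is $1+\widetilde\Theta(k^{-2})$. Unless P = NP, so is the best polynomial-time approximation ratio.*

Liu, Puigcerver and Blondel [1] introduced Problem 1 to limit the number of tokens sent to each expert. They optimize a Lagrangian dual and identify its value with $D$. Once the row constraints are dualized, each column is a sparse projection onto a simplex, which top-$k$ selection solves exactly [2]. This gives the lower bound $D\le P$. It does not say how good the bound is, or how to obtain a plan that is both sparse and feasible.

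We know of no earlier quantitative answer to either question. Shapley–Folkman bounds [3] are useful when there are few coupling constraints compared with blocks, whereas here there are $m$ constraints and $n$ blocks. The closest algorithmic work is by Manupriya et al. [4]. They give greedy guarantees for an unbalanced version in which the marginals are only penalized. Rounding all entries to a common grid gives a constant factor (Lemma 1), but that bound does not improve with $k$.

Our algorithm lets each column keep its own rounding scale and repairs the marginals with electrical flows. It uses dimension counting in the style of Beck and Fiala [5], and concave line searches as in pipage rounding [6]. It also adapts the sweep-cut and charging arguments that Alev et al. [7] use to split a graph into parts of small effective resistance. The new point is to measure the graph by its sum of *inverse* degrees. The regularizer controls this sum, and that produces the exponent two.

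**Notation.** Norms are Euclidean or Frobenius, and logarithms are binary. Entry $(i,j)$ is an edge from row $i$ to column $j$ in a bipartite graph with vertex set $V$, $|V|=m+n$. Its signed incidence matrix is $B$, so a direction $\delta$ preserves the marginals exactly when $B\delta=0$. For an edge set $H$, we write $L=B_HB_H^\top$ for its Laplacian, $d_v$ for its degrees, and
$$N(H)=\sum_{v\in V}\frac1{1+d_v}.$$
Finally, $\omega(x)=\{x\}(1-\{x\})\le 1/4$, where $\{x\}$ is the fractional part of $x$.

## 2 Preliminaries

**Basic definitions.**

**Definition 1 ($k$-support norm [8, 9]).** For $t\in\mathbb R_+^m$, let
$$\|t\|_{(k)}^2=\min\Big\{\sum_i t_i^2/z_i:\ z\in[0,1]^m,\ \sum_i z_i\le k\Big\},$$
with $0/0=0$. Put $\Phi(T)=\sum_j\|T_{\cdot j}\|_{(k)}^2$.

On $k$-sparse plans $\bar f=f$, so $D\le P$.

The minimum in Definition 1 has a threshold form. If $t$ has at most $k$ nonzeros, set $\tau=0$. Otherwise choose $\tau\in(0,\sum_i t_i/k]$ with $\sum_i\min(1,t_i/\tau)=k$. The value $z_i=\min(1,t_i/\tau)$ minimizes $t_i^2/z_i+\tau^2z_i$ on $[0,1]$. Hence, in both cases,
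$$\|t\|_{(k)}^2=\sum_i t_i\max(t_i,\tau).\tag{1}$$

**Definition 2 (Resolution).** The marginals have *resolution* $\kappa$ if, after a common rescaling, all $a_i,b_j$ are integers, the smallest of them is $\kappa\ge1$, and $k/2\le b_j\le k$ for all $j$.

Rescaling only changes $\gamma$ and the unit of cost, so we use this scale unless stated otherwise. Uniform marginals with $m=n$ have resolution $\kappa=k$: take $a_i=b_j=k$.

By Cauchy–Schwarz, $\|T_{\cdot j}\|_{(k)}^2\ge b_j^2/k\ge b_j/2$. Therefore every plan satisfies
$$m+n\le \frac2\kappa\sum_jb_j\le\frac{4\Phi(T)}\kappa.\tag{2}$$

**Definition 3 (Electrical flow).** If $g\perp\ker L$, the flow $B_H^\top L^+g$ has divergence $g$ and squared norm $g^\top L^+g$. For $u,v$ in one component and $g=e_u-e_v$, this squared norm is the *effective resistance* $R(u,v)$. The potentials $p=L^+g$ on that component lie in $[p(v),p(u)]$, an interval of length $R(u,v)$.

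**Guarantee of grid rounding.** The following baseline handles small $\kappa$.

**Lemma 1.** *Under Definition 2, any plan $T$ can be rounded in polynomial time to a $k$-sparse plan $\widehat T$ with $f(\widehat T)\le3\bar f(T)$. If all $b_j=k$, the factor is $(1+\sqrt2)/2<1.21$.*

*Proof.* The function $g(x)=x^2+\omega(x)$ is the piecewise linear interpolant of $x^2$ at the integers. By integrality of minimum-cost flows, we can find an integer plan $\lfloor T\rfloor\le\widehat T\le\lceil T\rceil$ with $f(\widehat T)\le\langle C,T\rangle+\gamma\sum_eg(T_e)$. It is $k$-sparse because $b_j\le k$.

Let $\alpha=(\sqrt2-1)/2$. Since $s-s^2\le\alpha(1+s^2)$ for all $s$, we have $\omega(x)\le\alpha(1+(x-1)^2)$. Fix a column $t$ and its optimal $z$. Convexity and $g(0)=0$ give
$$\sum_ig(t_i)\le\sum_iz_i\,g(t_i/z_i)\le(1+\alpha)\|t\|_{(k)}^2+2\alpha(k-b_j).$$
Finally, $k-b_j\le2b_j^2/k\le2\|t\|^2_{(k)}$ and $1+5\alpha<3$. ∎

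## 3 Underlying graph problems

Fix a plan $T$, and let $\tau_j\le b_j/k\le1$ be the threshold of column $j$ in (1). We deform a plan $X$, initially $T$, while keeping the thresholds fixed.

A positive entry of $T$ is *pending* if it is below its threshold, and *settled* otherwise. Write $F$ and $H$ for these two edge sets. A pending entry becomes settled when it reaches its threshold. Any entry that reaches zero is deleted. Settled entries may take any positive value.

**Remark 1.** Initially, for every column $j$,
$$s_j:=\sum_{e\in F_j}X_e/\tau_j\ \text{ is an integer},\qquad |H_j|+s_j\le k,\tag{3}$$
where the subscript restricts to column $j$. Every motion that preserves the column sums over $F$ preserves (3). In particular, no column has exactly one pending entry. Moreover,
$$J(X)=\langle C,X\rangle+\gamma\sum_{e\in H}X_e^2+\gamma\sum_j\sum_{e\in F_j}\tau_jX_e$$
initially equals $\bar f(T)$, and does not change when an entry changes status.

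Since $J$ is linear on $F$, we want directions that move $F$ substantially and $H$ very little.

### 3.1 Many pending entries

**Lemma 2.** *Let $F,H$ be disjoint edge sets such that no column meets exactly one edge of $F$. Suppose $N(H)\le N$ and $t=|F|\ge16N$. Then some $\delta$ supported on $F\cup H$ has $B\delta=0$, $\delta_F\ne0$, zero column sums over $F$, and*
$$\|\delta_H\|^2\le\frac{128N}{t}\|\delta_F\|^2 .$$

*Proof.* We start from a standard estimate on the diagonal of $(I+L)^{-1}$. For any vector $y$ and vertex $v$,
$$y^\top(I+L)y\ge y_v^2+\sum_{u\sim v}\big(y_u^2+(y_u-y_v)^2\big)\ge(1+d_v/2)\,y_v^2 .$$
Thus $(I+L)^{-1}_{vv}\le2/(2+d_v)$, and $\operatorname{tr}(I+L)^{-1}\le2N$. Put $\lambda=t/(16N)\ge1$. At most $2N(1+\lambda)\le t/4$ eigenvalues of $L$ are at most $\lambda$.

Impose three sets of linear conditions on $\delta_F\in\mathbb R^F$:

1. It sums to zero in every column. This is at most $t/2$ conditions.
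2. It sums to zero in every row with at least nine edges of $F$. This is at most $t/9$ conditions.
3. The vector $g=B_F\delta_F$ is orthogonal to all eigenvectors of $L$ with eigenvalue at most $\lambda$. This is at most $t/4$ conditions.

There are fewer than $t$ conditions, so a nonzero solution exists. The first two give $\|g\|^2\le8\|\delta_F\|^2$. Set $\delta_H=-B_H^\top L^+g$. By the third, $B\delta=0$ and $\|\delta_H\|^2\le\|g\|^2/\lambda$. ∎

### 3.2 Few pending entries

When Lemma 2 no longer applies, a repair may have to travel along a long, thin part of $H$. We will cut such parts. Define
$$w_v=\frac1{1+d_v}+\frac1\kappa,\qquad \ell=4\lceil\log\kappa\rceil+8,\qquad h(x)=\frac{\min\{x,\ \kappa x^{3/4}\}}{4\ell},$$
and write $w(S)=\sum_{v\in S}w_v$. The function $h$ is increasing, $h(x)/x$ is nonincreasing, and
$$\sum_{i\ge0}\frac{h(2^i)}{2^i}=\frac1{4\ell}\sum_{i\ge0}\min\{1,\kappa2^{-i/4}\}\le\frac14.\tag{4}$$
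A nontrivial cut $(S,K\setminus S)$ of a component $K$ of $H$ is *cheap* if it has at most $h(\min\{w(S),w(K\setminus S)\})$ edges.

**Lemma 3.** *There is an absolute integer constant $c_0$ with the following property. If $u,v$ lie in one component $K$ and $R(u,v)>R_0:=c_0\ell^2$, then some level set of their electrical potentials is a cheap cut.*

*Proof.* Let $p$ be the potentials on $K$, and put $S_\theta=\{p>\theta\}$. The *length* of an edge is the difference of the potentials at its ends. Call a level $\theta$ *regular* if no vertex has that potential. The edges crossing a regular level in $(p(v),p(u))$ carry the whole unit current, so their lengths sum to one.

*Step 1: weight near a level.* Suppose $M\ge1$ edges cross a regular level $\theta$. Let $V(r)$ be the set of vertices of $K$ with $|p-\theta|\le r$. We claim that
$$w\big(V(6/M)\big)\ge\frac16+\frac{\sqrt M}\kappa.\tag{5}$$

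Put $r_0=2/M$. Let $E_i$ be the number of edges inside $V(r_i)$, and put $r_{i+1}=r_i+1/E_i$. At least half of the crossing edges have length at most $2/M$, so $E_0\ge M/2$. Take the first $i$ with $E_{i+1}\le2E_i$. Until then the edge counts double, so $r_i\le6/M$.

An edge from $V(r_i)$ to the outside of $V(r_{i+1})$ has length more than $1/E_i$. It crosses one of two fixed regular levels, one on each side of $\theta$. So there are at most $2E_i$ such edges, and
$$\sum_{x\in V(r_i)}d_x\le2E_{i+1}+2E_i\le6E_i .$$
The graph is simple, so $|V(r_i)|^2\ge2E_i\ge M$. All degrees in $K$ are positive, and Cauchy–Schwarz gives
$$\sum_{x\in V(r_i)}\frac1{1+d_x}\ge\frac{|V(r_i)|^2}{12E_i}\ge\frac16 .$$
Together with $|V(r_i)|\ge\sqrt M$, this proves (5).

*Step 2: summing over scales.* Assume that no level set is cheap. By symmetry, it suffices to bound the measure of the levels in $(p(v),p(u))$ with $w(S_\theta)\le w(K)/2$. Split these into an interval $I_0$ on which $w(S_\theta)<1$, and intervals $I_x$ on which $x\le w(S_\theta)<2x$, for $x=1,2,4,\dots$

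The vertices with potential in the interior of $I_x$ have total weight at most $x$. Each regular level in $I_x$ is crossed by at least $h(x)$ edges. If $|I_x|>13s/h(x)$ for an integer $s$, then the interior contains $s$ disjoint windows of radius $6/h(x)$ centered at regular levels. By (5),
$$|I_x|\le\frac{13}{h(x)}\left(1+\frac{x}{1/6+\sqrt{h(x)}/\kappa}\right).$$
The same argument, with total weight at most one and $M\ge1$, gives $|I_0|\le91$.

There are at most $\ell$ scales $x\le\kappa^4$, and each has $|I_x|\le364\ell$. For $x>\kappa^4$,
$$|I_x|\le\frac{13}{h(x)}+\frac{13\kappa x}{h(x)^{3/2}}\le26(4\ell)^{3/2}x^{-1/8},$$
and these bounds form a geometric series. Hence $R(u,v)=O(\ell^2)$. ∎

**Lemma 4.** *Suppose $H$ only loses edges, sometimes by removal of all edges of a currently cheap cut. At any time, the number $q$ of edges removed in such cuts satisfies $q\le w(V)/4$, where $w$ denotes the current weights.*

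*Proof.* Weights only increase. For each past cut, let $S$ be the lighter side under the current weights. The cut had at least one and at most $h(w(S))$ edges, so $w(S)\ge1$. Charge each $v\in S$ the amount $w_v\,h(w(S))/w(S)$.

Each successive set through which $v$ is charged has at most half the weight of the previous one. In reverse order, these sets therefore have weights at least $1,2,4,\dots$ By (4), the total charge to $v$ is at most $w_v/4$. ∎

## 4 Sparse rounding of transport plans

Put $U=\bar f(T)/(\gamma\kappa^2)$. To *move along $\delta$ using $G$* means to take the maximal admissible segment of the line $X+\mathbb R\delta$ and go to an endpoint with the smaller value of $G$. If $G$ is concave on the segment, the move does not increase it.

In Algorithm 1, admissibility means that pending entries stay in $[0,\tau_j]$ and settled entries stay nonnegative. Statuses are updated after each move.

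> **Algorithm 1: Thinning**
>
> 1. Set $X=T$. While $F$ contains a cycle, move along its alternating $\pm1$ vector using $J$.
> 2. If $|F|<512U$, stop. Otherwise begin an *epoch* with $t=|F|$ and $\rho=8192U/t$.
> 3. While $|F|>t/2$ and $|F|\ge512U$, find a nonzero $\delta$ on $F\cup H$ with $B\delta=0$, zero column sums over $F$, and $\|\delta_H\|^2\le\rho\|\delta_F\|^2$. Move along it using
> $$G_1=J+\gamma\rho\sum_j\sum_{e\in F_j}X_e(\tau_j-X_e).$$
> 4. Go to step 2.

Algorithm 2 rounds the remaining pending entries to integers. It keeps a set $A$ of *active* edges. An active edge must stay between the floor and the ceiling of its value. Once it is an integer, which may be immediately, it leaves $A$ and is frozen. Edges of $H$ stay nonnegative and are deleted at zero.

> **Algorithm 2: Cut and route**
>
> 1. For each column $j$ with pending entries, create an auxiliary vertex $j'$. Redirect the pending edges to $j'$, and add a link $(j',j)$ carrying their sum. Activate all pending edges and links.
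> 2. While two vertices in one component of $H$ have resistance above $R_0$, find a cheap cut by Lemma 3. Remove its edges from $H$ and activate them.
> 3. If $A=\emptyset$, return the matrix $X$.
> 4. Contract the components of $H$, keeping auxiliary vertices as singletons. Find a simple cycle of active edges in the resulting multigraph; a loop counts as a cycle. Let $\delta$ send one unit around it, crossing each component by an electrical flow. Move along $\delta$ using
> $$G_2=f(X)+\gamma(1+R_0)\sum_{e\in A}\omega(X_e),$$
> and go to step 2.

Links do not contribute to $f$, and auxiliary vertices are not counted in $V$.

## 5 Main results

### 5.1 Guarantee of the rounding

**Theorem 1.** *Suppose the marginals have resolution $\kappa$. A deterministic polynomial-time algorithm maps any rational plan $T$ to a $k$-sparse plan $\widehat T$ with*
$$f(\widehat T)\le\Big(1+\frac{c_1\log^2(2\kappa)}{\kappa^2}\Big)\bar f(T),$$
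*where $c_1$ is an absolute constant. Consequently, $P/D\le1+c_1\log^2(2\kappa)/\kappa^2$, and Problem 1 has a polynomial-time $\big(1+O(\log^2(2\kappa)/\kappa^2)\big)$-approximation.*

*Proof.* Let
$$\Delta=2048\log\kappa+385(1+R_0)=O(\log^2(2\kappa)).$$
If $\Delta>\kappa^2$, then $\kappa$ is bounded by an absolute constant and Lemma 1 suffices. Otherwise run Algorithms 1 and 2. We show by induction over their steps that the objective, first $J$ and then $f$, never exceeds
$$\gamma U(\kappa^2+\Delta)\le2\gamma\kappa^2U.\tag{6}$$
The left side is $(1+\Delta/\kappa^2)\bar f(T)$, as required. Note that (2) gives $m+n\le4\kappa U$.

*Algorithm 1 can proceed.* In step 1, $J$ is linear along each move and so does not increase. Afterwards $F$ is a forest, and $|F|\le4\kappa U$.

Since $C\ge0$, (6) implies $\sum_{e\in H}X_e^2\le2\kappa^2U$. If the settled entries at a vertex $v$ have total mass at least $\kappa/2$, then Cauchy–Schwarz gives
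$$\frac1{d_v}\le\frac4{\kappa^2}\sum_{e\in H,\ e\ni v}X_e^2 .$$
Every other vertex has more than $\kappa/2$ pending entries, because each of these is below one. Hence
$$N(H)\le\frac8{\kappa^2}\sum_{e\in H}X_e^2+\frac{4|F|}\kappa\le32U .$$
Lemma 2 with $N=32U$ supplies the direction required in step 3.

*Cost of Algorithm 1.* Along that direction, the quadratic coefficient of $G_1$ is $\gamma(\|\delta_H\|^2-\rho\|\delta_F\|^2)\le0$. Changes of status do not affect $G_1$, so it does not increase during an epoch. We always have $J\le G_1$, and at the start of an epoch
$$G_1-J\le\gamma\rho t/4=2048\gamma U .$$
Every epoch but the last halves $|F|$, so there are at most $\log\kappa$ epochs. Thus
$$J\le\gamma U(\kappa^2+2048\log\kappa)\tag{7}$$
throughout Algorithm 1, which maintains (6). Let $F^\circ$ be its final pending set, so that $|F^\circ|<512U$.

*Algorithm 2 can proceed.* Every vertex, including the auxiliary ones, has integer net outflow. Frozen edges have integer values, and active edges do not. Hence no component of $H$, and no auxiliary vertex, has exactly one active edge on its boundary. If $A\neq\emptyset$, the contracted multigraph therefore contains a cycle.

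Suppose the cycle has $r$ active edges. It visits $r$ distinct contracted vertices, and crossing each costs squared norm at most $R_0$. The quadratic coefficient of $G_2$ is at most
$$\gamma\big(r+rR_0-(1+R_0)r\big)=0 .$$
So moves do not increase $G_2$. Each activation increases it by at most $\gamma(1+R_0)/4$.

*Cost of Algorithm 2.* Let $q$ be the number of edges cut so far, and consider the moment just after a cut. The cut has not changed $X$, so $\|X\|^2\le2\kappa^2U$ by induction.

At most $2|F^\circ|+2q$ vertices of $V$ meet an edge of $F^\circ$ or a cut edge. At any other vertex all the mass lies on $H$, so $1/d_v\le\kappa^{-2}\sum_{e\ni v}X_e^2$. Consequently,
$$w(V)\le\frac{2\|X\|^2}{\kappa^2}+2|F^\circ|+2q+\frac{m+n}\kappa\le8U+2|F^\circ|+2q .$$
Lemma 4 now gives $q\le4U+|F^\circ|$. The total number of activations is therefore at most $2|F^\circ|+q\le1540U$.

At the start of Algorithm 2 we have $f\le J$, because pending entries are below their thresholds. Combining this with (7), we get $f\le G_2\le\gamma U(\kappa^2+\Delta)$ at all times. This closes the induction.

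*Feasibility.* All moves preserve the marginals and nonnegativity, and no new nonzero entry appears. Apply (3) at the end of Algorithm 1. In column $j$, the entries then settled contribute at most $k-s_j$ nonzeros. The entries then pending end as nonnegative integers whose sum is the final value of the link. That value is at most $\lceil s_j\tau_j\rceil\le s_j$. Hence the output is $k$-sparse.

*Running time.* Each move of Algorithm 1 decreases $2|F|+|H|$. Each move or cut of Algorithm 2 decreases $2|H|+|A|$. So there are $O(mn)$ steps.

Step 3 of Algorithm 1 asks for a nonzero vector in a rational subspace at which a rational quadratic form is nonpositive. Symmetric Gaussian elimination finds one. Electrical flows are solutions of linear systems. All directions depend only on the current graphs and on $\rho$, so they have polynomial bit length. Each move therefore adds only polynomially many bits to a common denominator of $X$ and the thresholds.

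Finally, $\bar f$ is convex and continuous on the polytope of plans, is computable by (1), and is at least $\gamma\sum_jb_j/2$. The ellipsoid method finds a rational plan with $\bar f(T)\le(1+\kappa^{-2})D$ in polynomial time, which gives the approximation algorithm. Letting $\bar f(T)\to D$ gives the gap bound. ∎

**Remark 2.** Some condition on the marginals is necessary. With arbitrary $a$, uniform $b$, $k=3$ and $m=3n$, feasibility alone is the NP-complete 3-Partition problem [10].

The gap can be unbounded even for uniform marginals. Take $m=n-1$ and $2\le k<m$. Give cost zero to the entries $(i,i)$ and $(i,n)$, and cost one to the others. The unique plan of zero linear cost has $m$ nonzeros in its last column. Hence $P/D\to\infty$ as $\gamma\to0$.

### 5.2 Optimality of the exponent

**Theorem 2.** *There is an absolute constant $c_2>0$ such that the following hold for square plans with uniform marginals.*

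*(i) For every $k\ge2$, some instance has $P/D\ge1+c_2/k^2$.*

*(ii) For every fixed $k\ge4$, it is NP-hard to approximate $P$ within a factor $1+c_2/k^2$.*

*Proof.* Scale all marginals to one, and put $\gamma=1$, $p=k-1$ and $t=1/(12k)$.

Both constructions use a digraph on $n$ nodes and a target matrix $W\in[0,1]^{n\times n}$ supported on its arcs and the diagonal. Call the other entries *forbidden*. Set $C=2(1-W)$ entrywise, and add a large number $\Lambda$ on the forbidden entries. A plan $X$ with total forbidden mass $\mu$ has
$$f(X)=f_*+\|X-W\|^2+\Lambda\mu,\qquad f_*=2n-\|W\|^2.\tag{8}$$
If $\mu=0$, then $f(X)\le3n$. In general, $f(X)\ge\Lambda\mu$.

**(i)** Join a hub to $2p$ leaves by arcs in both directions. The targets are $t$ on every arc, $1-t$ on the leaf diagonals, and $1-3pt/2$ on the hub diagonal.

For the relaxation, put $3t/4$ on every arc and the remaining mass on the diagonal. In the hub column, take $z=1/2$ on the arcs and $z=1$ on the diagonal. Take $z=1$ on all other nonzero entries. This gives
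$$D\le f_*+6p(t/4)^2+2p(3t/4)^2=f_*+\tfrac32pt^2 .$$

Now take an optimal $k$-sparse plan. Since $P\le f(I)\le3n$, it has $\mu\to0$ as $\Lambda\to\infty$. If a leaf sends nothing to the hub, its diagonal is at least $1-\mu$ and its incoming arc is at most $\mu$. Its three entries then contribute at least $3t^2-o(1)$ to $\|X-W\|^2$.

Either there are at least $p$ such leaves, or there are $p-1$ and the hub diagonal is zero. In the second case that diagonal contributes more than $3t^2$. Thus $P\ge f_*+3pt^2-o(1)$. For large $\Lambda$ we obtain $P-D\ge pt^2$, while $D\le3n\le9p$.

**(ii)** We use the following theorem of Petrank [11]. There are constants $\beta$ and $\varepsilon>0$ for which this problem is NP-hard. One is given a three-dimensional matching instance with three parts of size $\nu$, in which each element lies in at most $\beta$ triples. The task is to distinguish the case that a perfect matching exists from the case that every matching has at most $(1-\varepsilon)\nu$ triples.

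By taking disjoint copies, assume that $\nu$ is large and divisible by $p$. Let $\sigma\le\beta\nu$ be the number of triples.

Create one node per element, one per triple, and $\nu/p$ hubs, so that $n\le(\beta+4)\nu$. Assign $p$ elements of each part to each hub. The arcs and their targets are:

- from each hub to its $3p$ elements, with target $t$;
- from each element to the triples containing it, with target $t$;
- from each triple to the hub of its first element, with target $3t$.

The diagonal targets are $1-t$ for elements, $1-3t$ for triples, and $1-3pt$ for hubs. Set $\Lambda=n^3$.

Suppose a perfect matching exists. Let $X$ agree with $W$, except that every unused triple has diagonal one and zero on its four arcs. This is a plan with at most $\max(4,k)=k$ nonzeros per column. Its value is
$$f_0=f_*+21t^2(\sigma-\nu)\le3n .$$

Suppose instead that all matchings are small, and let $X$ be an optimal $k$-sparse plan. Then $f(X)\le f(I)\le3n$, so $\mu\le3/n^2$. Call a triple *closed* if its arc to the hub is zero, and *open* otherwise. We count three disjoint contributions to $\|X-W\|^2$.

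- A closed triple has diagonal at least $1-\mu$, and each incoming arc is at most $\mu$. Its five entries contribute at least $21t^2-O(\mu)$.
- Let $u$ be the number of elements lying in no open triple. Each has diagonal at least $1-(\beta+1)\mu$, which contributes at least $t^2-O(\mu)$.
- Let $y$ be the number of hubs with zero diagonal. Each such diagonal contributes $(1-3pt)^2\ge9/16\ge24t^2$.

A hub receives from at most $p$ open triples, or at most $p+1$ if its diagonal is zero. So at most $\nu+y$ triples are open.

Discarding at most $y$ open triples leaves $r\le\nu$ triples that miss $u'\le u+3y$ elements. They cover elements with total excess multiplicity $3r-(3\nu-u')$. Deleting at most that many triples leaves a matching, of size at least $3\nu-2r-u'\ge\nu-u'$. Hence $u+3y\ge\varepsilon\nu$.

By (8), for large $\nu$,
$$f(X)\ge f_*+21t^2(\sigma-\nu-y)+t^2u+24t^2y-O(1/n)\ge f_0+\tfrac12\varepsilon t^2\nu .$$
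The two cases differ by a factor of at least $1+\varepsilon t^2/(6(\beta+4))$. ∎

## 6 Application: Expert routing

**Problem.** In the routing model of [1], $m$ tokens of equal weight are distributed over $n$ experts with equal loads. Each expert may process at most $k$ tokens. Assume that $r=m/n$ is an integer. Feasibility requires the capacity factor $k/r$ to be at least one.

**Guarantee.** Put $\kappa=\lfloor k/r\rfloor$. The scaling $a_i=\kappa$, $b_j=r\kappa$ satisfies Definition 2. Theorem 1 yields a routing within a factor $1+O(\log^2(2\kappa)/\kappa^2)$ of the optimum. It drops no token, balances the loads exactly, and exceeds no capacity. Our constant $c_1$ is large, so Lemma 1 is the relevant bound for small capacity factors.

The gap must depend on $\kappa$ and not merely on $k$. Take $C=0$, $\gamma=1$, unit row sums, $r$ even, $n>\kappa$ and $k=r(\kappa+\frac12)$. The uniform plan gives $D\le m/(\kappa+\frac12)$. In a $k$-sparse plan, a row with $d$ nonzeros costs at least $1/d$, and the integers $d$ average at most $\kappa+\frac12$. By convexity,
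$$\frac PD\ge\frac{\kappa+\frac12}{2}\Big(\frac1\kappa+\frac1{\kappa+1}\Big)=1+\frac1{4\kappa(\kappa+1)} .$$

## 7 Application: Sparse doubly stochastic normalization

**Problem.** Given an $n\times n$ affinity matrix $W$ with $W_{ij}\le1$ and $W_{ii}\ge0$, minimize $\|X-W\|^2$ over doubly stochastic matrices $X$ with at most $k$ nonzeros per column.

**Guarantee.** Up to an additive constant, this is Problem 1 with $C=2(1-W)$ and $\gamma=1$. Since $P\le f(I)\le3n$, Theorem 1 gives additive error $O(n\log^2(2k)/k^2)$ in polynomial time.

The instances of Theorem 2(ii) have this form, with $W=-\Lambda/2$ on the forbidden entries. So for an absolute constant $c>0$ and every fixed $k\ge4$, achieving additive error $cn/k^2$ is NP-hard.

## 8 Conclusions

For uniform measures on sets of equal size, the dual of sparsity-constrained optimal transport has worst-case relative error $\widetilde\Theta(k^{-2})$, independently of the number of points. This accuracy is attained in polynomial time by an exactly feasible plan. Unless P = NP, no other relaxation or algorithm improves the exponent. A factor $\log^2k$ separates our upper and lower bounds, and we do not know whether it is needed.

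## References

[1] T. Liu, J. Puigcerver, M. Blondel. Sparsity-constrained optimal transport. *ICLR*, 2023. arXiv:2209.15466.

[2] A. Kyrillidis, S. Becker, V. Cevher, C. Koch. Sparse projections onto the simplex. *ICML*, 2013.

[3] J.-P. Aubin, I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1976.

[4] P. Manupriya et al. Submodular framework for structured-sparse optimal transport. *ICML*, 2024. arXiv:2406.04914.

[5] J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.

[6] A. Ageev, M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 2004.

[7] V. L. Alev, N. Anari, L. C. Lau, S. Oveis Gharan. Graph clustering using effective resistance. *ITCS*, 2018.

[8] A. Argyriou, R. Foygel, N. Srebro. Sparse prediction with the $k$-support norm. *NeurIPS*, 2012.

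[9] A. McDonald, M. Pontil, D. Stamos. New perspectives on $k$-support and cluster norms. *JMLR*, 2016.

[10] M. Garey, D. Johnson. *Computers and Intractability*. Freeman, 1979.

[11] E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 1994.
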